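# Cyclic Latent States: A Short Proof of Linear Identifiability and the Intervention Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear feedback system on $d$ latent nodes is seen through unknown sensors, and its mechanisms can be cut one at a time. Dadgostari and Nazemi showed that, with unknown wiring, aligned response maps identify the sensors and interactions exactly when every node is targeted, or every node except one that is a parent of all the others. We give a short proof of their full theorem. Every competing model arises from a change of latent frame, and an intervention on node $j$ forces that change to fix coordinate $j$. What remains is one linear equation per column. Counting these equations proves sufficiency and necessity together, and gives the dimension of the ambiguity for every target set. The same argument covers known wiring, where local and global identification coincide. A least-squares bound gives the $n^{-1/2}$ recovery rate with an explicit constant.

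## 1 Introduction

**Motivation and setting.** Let a latent state solve $V=BV+U$, and suppose that we see $X=HV+\epsilon$. Shifting the inputs reveals the product $H(I-B)^{-1}$. The question is which mechanism interventions separate its two factors. Theorem 16 of Dadgostari and Nazemi (2026a), cited below as DN, answers this question and is the main identification theorem of that paper. It covers acquisition of the response maps, sufficiency, necessity, minimal designs, and sampling error.

**One change of frame.** DN first recover a row of $(I-B)^{-1}$ from each intervention by the Sherman–Morrison formula. They take the missing rows as unknowns, in which the zero-diagonal constraint on $B$ is nonlinear. A second Sherman–Morrison calculation and a clearing of denominators solve the case of one missing row. Matching the environments takes a further lemma, two families of counterexamples are checked separately, and known support is treated by the constant-rank theorem.

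We take as the unknown the matrix $Y$ defined by
$$I-B'=(I-B)(I+Y),$$
where $B'$ is a competitor. The constraints are then linear from the start. The data say that the targeted rows of $Y$ vanish, and the absence of self-effects says that $(I-B)Y$ has zero diagonal. Identification is decided without reconstructing any row or computing any inverse.

**Contributions and scope.**

1. Lemma 1 describes all models with the same responses, for any target set and for known or unknown support. Proposition 1 computes the dimension of this set for unknown support. These two short arguments contain the whole intervention threshold.
2. The remaining conclusions of DN's theorem follow by elementary linear algebra. No result of DN or of the other cited papers is assumed.
3. Three conclusions become sharper. The dimension is exact for every target set, the known-support rank test is global and needs no constant-rank hypothesis, and the error constant is explicit.

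**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the theorem and proves the two results behind it. Section 5 gives the estimator and Section 6 the limitations. Appendix A derives each part of the theorem.

## 2 Related work

**Cyclic latent states.** The theorem, the completion map, and the row estimator (4) are due to DN, and we know of no other proof of the theorem. DN already use changes of frame for passive data and for their counterexamples. The matrix $C_jP$ in our error bound also appears in their proof. The simplification here is to describe *every* interventional competitor by its frame, so that one calculation gives both directions. Their companion paper (2026b) studies validation and transport.

**Admissible transformations.** Deciding identification by listing the linear transformations that respect a model's restrictions is the classical method for simultaneous equations (Koopmans, Rubin and Leipnik, 1950; Fisher, 1966). Lemma 1 applies that method. Mussabayeva et al. (2026) count admissible coordinate corrections in a different setting, a state-space model with local interventions.

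**Network identification.** Substituting $\Delta=(I-B)Y$ turns our linear system into that of Hendrickx, Gevers and Bazanella (2019, Lemma 5.1), with our targets in place of their measured nodes. They also split the system by columns, and their Theorem 4.4 identifies a known ring from one measurement. Van Waarde, Tesi and Camlibel (2018) give related rank conditions. In both papers the measurement matrix is known.

**Interventional identification.** Hyttinen, Eberhardt and Hoyer (2012) derive linear equations for the direct effects among observed variables in a cyclic model. Squires et al. (2023) treat acyclic latent graphs under unknown linear mixing. Ahuja et al. (2023) show that a do-intervention determines its latent coordinate up to shift and scale. Lemma 1 uses the analogous fact for response maps.

## 3 The latent equilibrium model

Write $e_j$ for a coordinate vector and $A_{T,:}$ for the rows of $A$ indexed by $T$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

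**Definition 1 (Model and environments).** The matrix $B\in\mathbb R^{d\times d}$ has zero diagonal and spectral radius below one. The matrix $H\in\mathbb R^{p\times d}$ has full column rank. Node $r$ is a *parent* of $k$, and $k$ a *child* of $r$, if $B_{kr}\ne0$. Put
$$C=C_0=I-B,\qquad P=C^{-1}.$$
Fix a target set $T\subseteq[d]$, and put $K=|T|$ and $J=[d]\setminus T$. Intervening on $j\in T$ gives node $j$ a fresh source and replaces row $j$ of $C$ by $e_j^\top$. The resulting matrix $C_j$ must be invertible; the intervention is then *well posed*. The *aligned response maps* are
$$M_a=HC_a^{-1},\qquad a\in\{0\}\cup T.$$

DN also assume independent sources, at most one of them Gaussian. We allow this assumption but never use it.

**Definition 2 (Legal fibre and identification).** With *unknown support*, let $\mathcal S$ be the space of zero-diagonal matrices. With *known support*, let $\mathcal S$ be the subspace supported on a given directed graph.

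A pair $(H,B)$ is *legal* if it satisfies Definition 1, $B\in\mathcal S$, and any declared edges have nonzero weights with their declared signs. The legal pairs form an open subset $\Theta$ of $\mathbb R^{p\times d}\times\mathcal S$. With $\Phi(H,B)=(M_a)_a$, the *fibre* $\mathfrak F$ is the set of legal pairs with the same value of $\Phi$ as the truth.

The truth is *identified* if $\mathfrak F$ lies in one class of the equivalence $\simeq$ of DN. That relation allows relabelling, rescaling, and certain source rotations that leave $H$ unchanged. Like DN, we use only its consequence
$$(H',B')\simeq(H,B)\ \Longrightarrow\ H'=H\Pi\Lambda,$$
with $\Pi$ a permutation matrix and $\Lambda$ invertible and diagonal. A query $Q$ on $\Theta$ is identified if it is constant on $\mathfrak F$.

**Definition 3 (Calibrated probes).** Let $\mathsf D=[\delta^{(1)},\dots,\delta^{(q)}]\in\mathbb R^{d\times q}$ be known and of rank $d$, and let $\delta^{(0)}=0$. Arm $\ell$ of environment $a$ adds $\delta^{(\ell)}$ to the sources and has no direct effect on the sensors:
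$$X^{(a,\ell)}=M_a\bigl(U^{(a)}+\delta^{(\ell)}\bigr)+\epsilon^{(a,\ell)}.\tag{1}$$
All means are finite. After any known correction, the mean of $\epsilon^{(a,\ell)}$ does not depend on $\ell$. Put
$$R_a=\bigl[\mathbb EX^{(a,\ell)}-\mathbb EX^{(a,0)}\bigr]_{\ell=1}^q,\qquad \mathsf D^+=\mathsf D^\top(\mathsf D\mathsf D^\top)^{-1}.$$
Probes do not count towards $K$.

The last definition lets us state the conclusions in DN's coordinates.

**Definition 4 (Completion map).** A *completion* is an invertible matrix $P'$ with $P'_{T,:}=P_{T,:}$. It represents the pair $(M_0P'^{-1},\,I-P'^{-1})$. The vector $\mathcal C(P')$ lists the entries of $P'^{-1}-I$ that $\mathcal S$ requires to vanish. Its derivative at $P$, with respect to the rows in $J$, is $D\mathcal C$. For unknown support and $J=\{r\}$, this derivative is a $d\times d$ matrix, denoted $L$.

## 4 Identifiability of the latent state

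### 4.1 Identifiability and the number of targets

**Theorem 1 (Linear identifiability; DN, Theorem 16).** Let $(H,B)$ be legal. Calibrated probes determine the response maps by $M_a=R_a\mathsf D^+$. Given these maps, the following hold.

**(a) Sufficiency.** If $T=[d]$, the fibre is a single point. If the support is unknown and $J=\{r\}$, then
$$L=-\operatorname{diag}(Ce_r)\,C^\top,\qquad \det L=-\det C\prod_{k\ne r}B_{kr},$$
$$\dim\mathfrak F=\operatorname{corank}L=\#\{k\ne r:B_{kr}=0\}.$$
The truth is then identified if and only if $L$ is nonsingular, that is, if and only if $r$ is a parent of every other node. Clearing denominators in $\mathcal C=0$ gives a linear system for row $r$ with matrix $(\det P)L$.

**(b) Necessity.** If the support is unknown and $J$ contains distinct nodes $r,s$, the truth is not identified. Put $Y_t=t(e_s-C_{rs}e_r)e_r^\top$. For all small $t\ne0$, the pair $(H+HY_t,\,B-CY_t)$ is legal, is inequivalent to the truth, and reproduces the law of every environment.

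**(c) Minimal $K$.**

1. *Unknown support.* Suppose all single-node interventions are well posed. Then $K_{\min}=d-1$ if some node is a parent of all the others, and $K_{\min}=d$ otherwise.
2. *Known support.* The legal zeros of $\mathcal C$ represent exactly $\mathfrak F$. Local identification, global identification, and full column rank of $D\mathcal C$ are equivalent. One target identifies a known directed ring, whereas a known complete digraph needs $d-1$. Thus the sizes of the strongly connected components $S$ do not determine the count, and $\sum_S(|S|-1)$ is not a lower bound.
3. *Queries.* The minimal count for $Q$ is the least $|T|$ for which $Q$ is constant on the whole fibre. Let $Q$ be $C^1$ and let $W\subseteq\Theta$ be open and convex. Then $Q|_W$ is a function of $\Phi|_W$ if and only if $\ker D\Phi\subseteq\ker DQ$ throughout $W$. This is DN's local condition $u_Q=0$.

**(d) Sample complexity.** Suppose the truth is identified, and fix $p,d,K,q$ and $\mathsf D$. Suppose each arm has $n$ samples with finite covariance, either independent or satisfying a central limit theorem. The plug-in estimator of Section 5 satisfies
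$$\|\widehat B-B\|_F=O_p(n^{-1/2}).$$
More precisely, as $\varepsilon=\max_a\|\widehat M_a-M_a\|$ tends to zero,
$$\|\widehat B-B\|_F\le\left(\frac{\sqrt K\,\|C\|\,(2+\|P\|)}{\gamma\,\sigma_{\min}(H)}+o(1)\right)\varepsilon.\tag{2}$$
The constant $\gamma>0$ is defined in Section 5 and satisfies
$$\gamma^{-1}\le\begin{cases}\|C\|,&T=[d],\\[2pt] \|C\|\bigl(1+\|C\|^2/\sigma_{\min}(L)\bigr),&J=\{r\},\text{ unknown support}.\end{cases}$$
For independent samples with $\operatorname{tr}\operatorname{Cov}X\le\tau^2$ in every arm,
$$\mathbb E\,\varepsilon^2\le 4q(K+1)\tau^2\|\mathsf D^+\|^2/n.$$

*Reading.* With unknown support, omitting one node of a ring leaves $d-2$ free parameters, and omitting a sink leaves $d-1$. The bounds in (d) make DN's list of conditioning factors explicit. Their factor $\max_j|P_{jj}|$ is not needed separately.

### 4.2 The fibre and its dimension

The first result lists the competitors.

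**Lemma 1 (Interventions fix coordinates).** Let
$$\mathcal N=\{Y\in\mathbb R^{d\times d}:\ Y_{T,:}=0,\ CY\in\mathcal S\}.$$
Then
$$\mathfrak F=\Theta\cap\{(H+HY,\ B-CY):Y\in\mathcal N\}.$$
If $\mathcal N=0$, the fibre is a single point. Otherwise every neighbourhood of the truth contains a continuum of pairwise inequivalent points of the fibre.

*Proof.* Take any legal $(H',B')$ and write $C'=CF$ with $F=I+Y$. Then $CY=B-B'\in\mathcal S$. The equality $M'_0=M_0$ says that $H'=HF$. Given this, and since $H$ is injective,
$$M'_j=M_j\iff FC_j'^{-1}=C_j^{-1}\iff C'_j=C_jF.$$
Outside row $j$, the last equation repeats $C'=CF$. In row $j$ it reads $e_j^\top=e_j^\top F$, that is, $Y_{j,:}=0$. This proves the formula for $\mathfrak F$.

If a point of the fibre is equivalent to the truth, then $F=\Pi\Lambda$. The unit diagonal of $C'$ gives $(C\Pi)_{kk}\Lambda_{kk}=1$, so $\Pi$ determines $\Lambda$. Any point of the fibre can serve as the truth, so each class contains at most $d!$ points of the fibre. Since $\Theta$ is open, all small $Y\in\mathcal N$ give legal pairs, and distinct $Y$ give distinct pairs. The last assertion follows. ∎

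The fibre is therefore an open piece of an affine space of dimension $\dim\mathcal N$. For unknown support, this dimension can be read from the graph.

**Proposition 1 (Dimension of the fibre).** Suppose the support is unknown, and let $\operatorname{ch}(J)$ be the set of children of nodes in $J$. Then
$$\dim\mathcal N=d\,|J|-|J\cup\operatorname{ch}(J)|.\tag{3}$$

*Proof.* Column $k$ of $Y$ has $|J|$ free entries. Its only constraint is
$$(CY)_{kk}=\sum_{r\in J}C_{kr}Y_{rk}=0.$$
This equation is nontrivial exactly when $k\in J$ or $k$ has a parent in $J$. Sum over $k$. ∎

*Reading.* The right side of (3) is $0$ if $J$ is empty. It is $d-1-|\operatorname{ch}(r)|$ if $J=\{r\}$, and at least $d$ if $|J|\ge2$. These three cases give the intervention threshold.

## 5 Algorithm

Replace the means in $R_a$ by sample means, and put $\widehat M_a=\widehat R_a\mathsf D^+$. For $j\in T$, let $\widehat m_j=\widehat M_0e_j$ and
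$$\widehat P_{j,:}=e_j^\top+\frac{\widehat m_j^\top(\widehat M_0-\widehat M_j)}{\widehat m_j^\top\widehat M_je_j}.\tag{4}$$
This is DN's row estimate $e_j^\top+\widehat w_j^\top/(1-\widehat w_{jj})$, where $\widehat w_j^\top=\widehat m_j^\top(\widehat M_0-\widehat M_j)/\|\widehat m_j\|^2$, written as one fraction.

Let $\mathcal S'=\mathbb R^{d\times d}$ if $T=[d]$, and let $\mathcal S'=\mathcal S$ otherwise. Return
$$\widehat B=\arg\min_{B'\in\mathcal S'}\bigl\|\widehat P_{T,:}(I-B')-I_{T,:}\bigr\|_F,\qquad \widehat H=\widehat M_0(I-\widehat B).\tag{5}$$
The conditioning of this linear problem is measured by
$$\gamma=\min\{\|P_{T,:}\Delta\|_F:\ \Delta\in\mathcal S',\ \|\Delta\|_F=1\}.$$
If $\mathcal S'=0$, then $\widehat B=B=0$ and we set $\gamma=\infty$.

Appendix A checks that, near an identified truth, (5) equals DN's plug-in estimator both for full coverage and for one missing row. It also supplies an explicit estimator for known support.

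## 6 Limitations

1. **Alignment.** As in DN, the response maps must share their latent labels and scales. Definition 3 guarantees this. Separate runs of independent component analysis do not, and they play no part in the proof.
2. **Queries.** Legality may disconnect a positive-dimensional fibre. The differential test for a query is therefore only local.
3. **Rates.** Part (d) concerns a fixed model and is not uniform in $d$. The spectral radius does not control $\|P\|$: for $B=te_1e_2^\top$ it is zero, while $\|P\|\ge|t|$.
4. **Other results.** DN's theorems on separation and nonlinear sensing are not treated here.

## Appendix A: Proofs

**Theorem 1 (acquisition).** Taking means in (1) gives $R_a=M_a\mathsf D$, so $M_a=R_a\mathsf D^+$. Equation (1) also shows that two points of the fibre, driven by the same sources and sensor noise, produce identical observations in every arm. Every non-identification statement below therefore holds for the complete laws. ∎

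**Theorem 1 (completion coordinates).** The matrix $P'=(I+Y)^{-1}P$ shares its targeted rows with $P$ exactly when $Y_{T,:}=0$. It represents $(H+HY,\,B-CY)$, and $\mathcal C(P')=0$ says that $CY\in\mathcal S$. By Lemma 1, the legal zeros of $\mathcal C$ represent exactly $\mathfrak F$.

The derivative of matrix inversion at $P$ is $\dot P\mapsto-C\dot PC$. The map $\dot P\mapsto Y=-\dot PC$ is a bijection of the matrices with zero rows in $T$. Hence it restricts to an isomorphism
$$\ker D\mathcal C\cong\mathcal N.\tag{6}$$
∎

**Theorem 1(a).** The identification and dimension claims are Lemma 1 and the cases $|J|\le1$ of (3). For $\dot P=e_rx^\top$, the diagonal of $-C\dot PC$ is $-\operatorname{diag}(Ce_r)C^\top x$, which gives $L$. Its determinant and corank follow because $C$ is invertible, $C_{rr}=1$, and $C_{kr}=-B_{kr}$ for $k\ne r$.

The entries of $\det(P')\,\mathcal C(P')$ are $\operatorname{adj}(P')_{kk}-\det P'$, which are affine in row $r$. Since $\mathcal C(P)=0$, their derivative is $(\det P)L$. ∎

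**Theorem 1(b).** Non-identification is Lemma 1 and the case $|J|\ge2$ of (3). The matrix $Y_t$ has zero rows in $T$. The only diagonal entry of $CY_t$ that could be nonzero is $(CY_t)_{rr}=t(C_{rs}-C_{rs})=0$. Thus $Y_t\in\mathcal N$. By the proof of Lemma 1, all small $t$ give points of the fibre, and only finitely many of these are equivalent to the truth. ∎

**Theorem 1(c).** Item 1 combines (a) and (b).

For item 2, the zeros of $\mathcal C$ were described above. By Lemma 1, local and global identification are each equivalent to $\mathcal N=0$. By (6), so is full column rank of $D\mathcal C$. Each class meets the fibre in a finite set, so passing to DN's quotient by $\simeq$ removes no tangent direction.

On a known ring with edges $i-1\to i$ modulo $d$, column $k$ of any $Y\in\mathcal N$ satisfies
$$Y_{ik}=B_{i,i-1}Y_{i-1,k}\qquad(i\ne k+1).$$
Every entry of that column is therefore $Y_{k+1,k}$ times a nonzero constant. One target makes one entry zero, and hence makes the column zero. On a known complete digraph, $\mathcal S$ consists of all zero-diagonal matrices, so (3) gives the count $d-1$.

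In item 3, the count restates Definition 2. For the local test, use
$$M'_a-M_a=(H'-M_aC'_a)\,C_a'^{-1}.$$
The first factors are affine in $(H',B')$, and their common zero set in $\Theta$ is the fibre. Differentiating at any point of the fibre shows that $\ker D\Phi$ is its direction space. Each fibre meets $W$ in a convex, relatively open set. On such a set, $Q$ is constant exactly when $DQ$ vanishes on the direction space at every point. ∎

**Theorem 1(d).** *Rows.* The matrix $A_j=C_jP$ is the identity with row $j$ replaced by $P_{j,:}$. It satisfies $M_0=M_jA_j$ and $\|A_j\|\le1+\|P\|$. Subtracting $P_{j,:}$ from (4) gives
$$\widehat P_{j,:}-P_{j,:}=\frac{\widehat m_j^\top(\widehat M_0-\widehat M_jA_j)}{\widehat m_j^\top\widehat M_je_j}.$$
The numerator has norm at most $\|\widehat m_j\|(2+\|P\|)\varepsilon$. For the denominator, note that $M_0e_j=P_{jj}M_je_j$ with $P_{jj}=\det A_j\ne0$. As $\varepsilon\to0$,
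$$\frac{|\widehat m_j^\top\widehat M_je_j|}{\|\widehat m_j\|}\longrightarrow\|HC_j^{-1}e_j\|\ge\sigma_{\min}(H),$$
where the inequality holds because coordinate $j$ of $C_j^{-1}e_j$ is $1$. Thus $E=\widehat P_{T,:}-P_{T,:}$ satisfies
$$\|E\|_F\le\left(\frac{\sqrt K\,(2+\|P\|)}{\sigma_{\min}(H)}+o(1)\right)\varepsilon.$$

*Least squares.* If $T=[d]$, then $\gamma=1/\|C\|$. Otherwise, any $\Delta\in\mathcal S$ with $P_{T,:}\Delta=0$ has $P\Delta\in\mathcal N=0$, so again $\gamma>0$. When $\|E\|<\gamma$, the map $\Delta\mapsto\widehat P_{T,:}\Delta$ is injective on $\mathcal S'$, and (5) has a unique solution.

The residual at $B'=B+\Delta$ is $EC-\widehat P_{T,:}\Delta$. At the minimum, $\widehat P_{T,:}\Delta$ is an orthogonal projection of $EC$. Hence
$$(\gamma-\|E\|)\,\|\widehat B-B\|_F\le\|EC\|_F\le\|C\|\,\|E\|_F,$$
which proves (2).

*Agreement with DN.* For full coverage, and for one missing row with unknown support, the injective system above has as many unknowns as equations. Its residual is therefore zero. For small $\varepsilon$, this gives $\widehat B=I-\widehat P^{-1}$ in the first case. In the second, $(I-\widehat B)^{-1}$ is the unique matrix extending $\widehat P_{T,:}$ whose inverse has unit diagonal. These are DN's two estimators.

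*Conditioning with one missing row.* For $\Delta\in\mathcal S$, write
$$\Delta=CP\Delta=Z+Ce_ry^\top,\qquad Z=C_{:,T}P_{T,:}\Delta,\qquad y^\top=P_{r,:}\Delta.$$
Let $z$ be the diagonal of $Z$. The zero diagonal of $\Delta$ gives $\operatorname{diag}(Ce_r)y=-z$, so $y=C^\top L^{-1}z$. Therefore
$$\|\Delta\|_F\le\left(1+\frac{\|C\|^2}{\sigma_{\min}(L)}\right)\|Z\|_F\le\left(1+\frac{\|C\|^2}{\sigma_{\min}(L)}\right)\|C\|\,\|P_{T,:}\Delta\|_F,$$
which is the stated bound on $\gamma^{-1}$.

*Sampling.* We have $\varepsilon^2\le\|\mathsf D^+\|^2\sum_a\|\widehat R_a-R_a\|_F^2$. Each of the $q(K+1)$ columns in this sum is a difference of two centred sample means. It is $O_p(n^{-1/2})$ under either sampling assumption, and its mean square is at most $4\tau^2/n$ for independent samples. Together with (2), this proves the remaining claims. ∎
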